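# A Short Convergence Proof for a Reduced SQP–BFGS Method in the Dirichlet Boundary Control of Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Heinkenschloss's local convergence theorem for a reduced sequential quadratic programming (SQP) method with BFGS updates, applied to the boundary control of steady Navier–Stokes flow. The assumptions are unchanged: a smooth objective, second order sufficient conditions, an optimal velocity gradient that is small relative to the viscosity, and a good initial point and reduced Hessian. The iterates converge q-linearly in an explicit equivalent norm and 2-step q-linearly in the original norm. If the initial Hessian error is compact, they converge 2-step q-superlinearly. An example shows that one-step q-linear convergence can fail in the original norm, so this part of the theorem needs the change of norm.

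**Keywords:** Optimal flow control, reduced SQP methods, BFGS update, superlinear convergence in Hilbert space.

## 1 Introduction

We study the local convergence of a reduced SQP method for minimizing a functional of the velocity $u$ and the boundary control $g$, subject to

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\qquad \operatorname{div}u=0\quad\text{in }\Omega,$$

$$u=\mathbf b\quad\text{on }\Gamma\setminus\Gamma_c,\qquad u=\mathbf b+g\quad\text{on }\Gamma_c .$$

Here $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded Lipschitz domain with boundary $\Gamma$.

Heinkenschloss [7] wrote this as an equality constrained problem in Hilbert space and obtained a local convergence theorem [7, Thm. 4.1]. He verifies the hypotheses of a theorem of Kupfer [11, Thm. 3.12], so the convergence argument itself lies in Kupfer's theory for a general class of reduced SQP methods. Earlier work includes the finite dimensional analyses of reduced methods in [3], [12], and Griewank's Hilbert space theory of secant updates [6]. The standard finite dimensional proofs for BFGS measure the Hessian error by a Frobenius norm, a trace or a determinant; see [1], [9] and, more recently, [8], [14]. These quantities need not be finite for a compact error.

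The proof below uses no convergence theorem from the literature. It rests on two observations.

1. Up to small terms, one SQP step multiplies the error by a fixed operator $A$ with $A^2=0$. Hence a single one-step estimate yields all the convergence rates.
2. The error in the inverse Hessian is a sum of operators, each conjugated by a product of orthogonal projections. The transposed products turn the normalized steps into weakly null sequences. If the initial error is compact, the Dennis–Moré condition [4] follows term by term.

No Hilbert–Schmidt norms, singular values or spectral decompositions are needed.

Several ingredients are known. The projection form (8) of the BFGS update appears, for matrices, in Kelley's book [9, §4.1], and its use to bound the Hessian errors is the bounded deterioration principle of [1]. The idea of first proving weak convergence and then using compactness is that of Kelley and Sachs [10] for Broyden's method. Their update has a projection on one side only, and a fixed test vector suffices. For the two-sided BFGS update we move the test vector along with the projections (Lemma 2.3). We have not seen this argument elsewhere, although its consequence for BFGS is known [6], [11]. Adapting the norm to the linearized iteration is classical [13]. Our accounts of the older papers are from memory, and nothing in the proofs depends on them.

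One point in the statement needs correction. In [7, Thms. 2.1, 4.1] the convergence is called q-linear and no norm is named. In the product norm of states and controls this is false, even asymptotically (Proposition 4.2). We prove it in an equivalent norm, with any prescribed factor. The other assertions are proved as stated. Related irregular behavior of reduced methods in finite dimensions was found by Byrd [2] and Yuan [15].

The convergence proof is in §2. Its hypotheses are checked for the flow problem in §3, and §4 contains the main theorem and the example.

## 2 Convergence of the SQP Method for Equality Constrained Problems

### 2.1 The Algorithm and the Convergence Theorem

Let $\mathcal U,\mathcal G$ be real Hilbert spaces, let $\mathcal C$ be a Banach space, and give $\mathcal X=\mathcal U\times\mathcal G$ the Hilbert product norm $\|\cdot\|$. Consider

$$\min J(x)\quad\text{s.t.}\quad C(x)=0,\qquad x=(u,g)\in\mathcal X,$$

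where $C$ takes values in $\mathcal C$. The Lagrangian is $L(x,\lambda)=J(x)+\langle C(x),\lambda\rangle$. We make the following assumptions at a point $x_*$.

- **(A1)** Near $x_*$, the maps $J$ and $C$ have Lipschitz continuous second derivatives.
- **(A2)** $C_u(x_*)$ is continuously invertible.
- **(A3)** The second order sufficient conditions hold: $C(x_*)=0$, $\nabla_xL(x_*,\lambda_*)=0$ for some $\lambda_*\in\mathcal C'$, and $L''_*=\nabla_{xx}L(x_*,\lambda_*)$ is coercive on the null space of $C'(x_*)$.

For $x$ near $x_*$ define

$$r(x)=\begin{pmatrix}-C_u(x)^{-1}C(x)\\0\end{pmatrix},\qquad W(x)=\begin{pmatrix}-C_u(x)^{-1}C_g(x)\\ I\end{pmatrix},\qquad \rho(x)=W(x)^*\nabla J(x).$$

Operator inversion is smooth, so these maps have Lipschitz continuous derivatives near $x_*$. Put $W_*=W(x_*)$. Since $C'(x)W(x)=0$ and $\|W_*s\|\ge\|s\|$, the reduced Hessian $H_*=W_*^*L''_*W_*$ is coercive.

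The following is Algorithm 2.1 of [7], with the state and adjoint solves expressed through $r$, $W$ and $\rho$. We write $(a\otimes b)h=\langle b,h\rangle a$.

**Algorithm 2.1.** Given $x_0$ and $H_0\in\mathcal L(\mathcal G)$, for $k=0,1,\dots$:

1. Solve $H_ks_k=-\rho(x_k)$.
2. Set $x_{k+1}=x_k+r(x_k)+W(x_k)s_k$.
3. Set $v_k=\rho(x_k+W(x_k)s_k)-\rho(x_k)$ and
$$H_{k+1}=H_k+\frac{v_k\otimes v_k}{\langle v_k,s_k\rangle}-\frac{H_ks_k\otimes H_ks_k}{\langle s_k,H_ks_k\rangle}.$$

If $s_k=0$, the update formula has no meaning and, as usual, we set $H_{k+1}=H_k$.

We have $\rho(x)=W(x)^*\nabla_xL(x,\lambda_*)$, and $\nabla_xL(\cdot,\lambda_*)$ vanishes at $x_*$. Therefore

$$\rho(x_*)=0,\qquad \rho'(x_*)=W_*^*L''_*,\qquad \rho'(x_*)W_*=H_*. \tag{1}$$

For $e=(e_u,e_g)\in\mathcal X$ define

$$Ae=W_*\big(e_g-H_*^{-1}\rho'(x_*)e\big). \tag{2}$$

By (1), $AW_*=0$, and hence $A^2=0$. For $q\in(0,1)$ we use the equivalent norm

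$$\|e\|_q=\|e\|+\frac2q\,\|Ae\|. \tag{3}$$

**Theorem 2.1.** *Assume (A1)–(A3) and let $q\in(0,1)$. There are $\epsilon,\delta>0$ with the following property. If $\|x_0-x_*\|<\epsilon$ and $H_0$ is self-adjoint with $\|H_0-H_*\|<\delta$, then Algorithm 2.1 is well defined, and the errors $e_k=x_k-x_*$ satisfy:*

*(i) $\|e_{k+1}\|_q\le q\|e_k\|_q$ for all $k$;*

*(ii) $\|e_{k+1}\|\le(\|A\|+q)\|e_k\|$ and $\|e_{k+2}\|\le q\|e_k\|$ for all $k$;*

*(iii) if $H_0-H_*$ is compact, then $\|e_{k+2}\|\le\gamma_k\|e_k\|$ with $\gamma_k\to0$.*

### 2.2 Analysis of One Step

For the rest of §2 we equip $\mathcal G$ with the equivalent scalar product $(a,b)=\langle H_*a,b\rangle$. Its norm and the associated operator norm are denoted by $|\cdot|$, and $\otimes$ now refers to it. We replace $\rho,v_k,H_k$ by $H_*^{-1}\rho$, $H_*^{-1}v_k$, $H_*^{-1}H_k$. The algorithm keeps its form, self-adjointness is preserved, and $x_k$, $s_k$, $A$ do not change. The norm of $\mathcal X$ is left as it was. Thus we may assume

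$$H_*=I.$$

Define

$$E_k=H_k^{-1}-I,\qquad w_k=s_k/|s_k|,\qquad Q_k=I-w_k\otimes w_k,$$

with $w_k=0$ if $s_k=0$. Each $Q_k$ is an orthogonal projection. In the original notation $E_0=H_0^{-1}(H_*-H_0)$. So for small $\delta$ the operator $E_0$ exists, $|E_0|=O(\delta)$, and $E_0$ is compact if $H_0-H_*$ is.

**Lemma 2.2.** *There are $\epsilon_0>0$ and $K\ge1$ such that the following holds. Let $\|e_k\|\le\epsilon_0$, and let $H_k$ be self-adjoint and invertible with $|E_k|\le1/2$. Then step $k$ is well defined, $H_{k+1}$ is self-adjoint and invertible, and*

$$e_{k+1}=Ae_k+d_k,\qquad \|d_k\|\le K\big(|E_kw_k|+\|e_k\|\big)\|e_k\|, \tag{4}$$

$$E_{k+1}=Q_kE_kQ_k+R_{k+1},\qquad |R_{k+1}|\le K\|e_k\|, \tag{5}$$

*where $R_{k+1}$ has finite rank.*

*Proof.* We drop the index $k$ and write $+$ for $k+1$. The operator $H$ is positive definite, with $|H^{-1}|\le3/2$ and $|H|\le2$. In particular $|s|=O(\|e\|)$. All $O$-constants are independent of $x$ and $H$.

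Taylor expansion gives $r(x)=W_*e_g-e+O(\|e\|^2)$. From $Hs=-\rho(x)$ and $HE=I-H$ we get

$$s=-\rho(x)+HEs=-\rho'(x_*)e+HEs+O(\|e\|^2).$$

Consequently

$$e_+=W_*(e_g+s)+O(\|e\|^2)=Ae+W_*HEs+O(\|e\|^2),$$

which proves (4).

If $s=0$, then (5) holds with $R_+=0$. Let $s\ne0$. Since $\rho'(x_*)W_*=I$,

$$\frac{v}{|s|}=\int_0^1\rho'\big(x+\theta W(x)s\big)W(x)w\,d\theta=w+O(\|e\|). \tag{6}$$

For small $\epsilon_0$ this gives $(v,s)>0$, so $H_+$ is defined. Its inverse is given by the familiar formula

$$M=\Pi H^{-1}\Pi^*+\frac{s\otimes s}{(v,s)},\qquad \Pi=I-\frac{s\otimes v}{(v,s)}. \tag{7}$$

Indeed, $H_+s=v$ and $Mv=s$. For $z\perp s$ and $c=(v,H^{-1}z)/(v,s)$ we have $Mz=H^{-1}z-cs$ and $H_+H^{-1}z=z+cv$. Thus $H_+M=I$ on $\mathbb Rv+s^\perp=\mathcal G$, and taking adjoints gives $MH_+=I$.

By (6), both $\Pi-Q$ and $s\otimes s/(v,s)-w\otimes w$ have norm $O(\|e\|)$, and both have rank at most one. Hence

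$$H_+^{-1}=QH^{-1}Q+w\otimes w+R_+=I+QEQ+R_+, \tag{8}$$

where $R_+$ has finite rank and norm $O(\|e\|)$. This is (5). □

### 2.3 Products of Projections

The next lemma is the only place where compactness is used.

**Lemma 2.3.** *In a Hilbert space, let each $w_k$ be a unit vector or zero, and put $Q_k=I-w_k\otimes w_k$. Let $R_0,R_1,\dots$ be compact operators with $\sum_j|R_j|<\infty$. If $E_0=R_0$ and $E_{k+1}=Q_kE_kQ_k+R_{k+1}$, then $|E_kw_k|\to0$.*

*Proof.* Put $T_{kj}=Q_{k-1}\cdots Q_j$ for $k>j$, and $T_{jj}=I$. Then $|T_{kj}|\le1$ and $E_k=\sum_{j\le k}T_{kj}R_jT_{kj}^*$, so

$$|E_kw_k|\le\sum_{j\le k}|R_jT_{kj}^*w_k|. \tag{9}$$

Fix $j$ and a vector $z$. By Pythagoras' theorem,

$$(z,T_{kj}^*w_k)^2=(T_{kj}z,w_k)^2=|T_{kj}z|^2-|T_{k+1,j}z|^2 .$$

The right side telescopes in $k$, so the left side tends to zero. Thus $T_{kj}^*w_k\rightharpoonup0$ as $k\to\infty$. Since $R_j$ is compact, the $j$th term of (9) tends to zero. This term is at most $|R_j|$, and dominated convergence finishes the proof. □

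### 2.4 Proof of Theorem 2.1

Set

$$R_0=E_0,\qquad \eta=\frac{q^2}{2q+4\|A\|}\le\frac q2,\qquad \mu=|E_0|+\frac{K\|e_0\|_q}{1-q}.$$

Choose $\epsilon$ and $\delta$ so small that all admissible starting data satisfy $\mu\le\min\{\epsilon_0,\eta/(2K)\}$. In particular $\mu\le1/2$.

Suppose that Lemma 2.2 applies and (i) holds at steps $0,\dots,k-1$. Then $\|e_j\|\le q^j\|e_0\|_q\le\mu$ for $j\le k$, and (5) gives

$$|E_k|\le\sum_{j\le k}|R_j|\le\mu. \tag{10}$$

So Lemma 2.2 applies at step $k$, and $\|d_k\|\le2K\mu\|e_k\|\le\eta\|e_k\|$. Because $A^2=0$, we have $\|Ae_k\|_q=\|Ae_k\|$. Therefore

$$\|e_{k+1}\|_q\le\|Ae_k\|+\Big(1+\frac{2\|A\|}q\Big)\eta\|e_k\|=\|Ae_k\|+\frac q2\|e_k\|\le q\|e_k\|_q .$$

By induction the algorithm is well defined, and (i) and (10) hold for all $k$.

The bound on $d_k$ gives $\|e_{k+1}\|\le(\|A\|+q)\|e_k\|$. Using $A^2=0$ again,

$$e_{k+2}=Ad_k+d_{k+1}. \tag{11}$$

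Hence $\|e_{k+2}\|\le\eta(2\|A\|+q)\|e_k\|\le q\|e_k\|$, which proves (ii).

If $H_0-H_*$ is compact, then every $R_j$ is compact, and $\sum_j|R_j|\le\mu$. By Lemma 2.3,

$$\theta_k:=K\big(|E_kw_k|+\|e_k\|\big)\to0.$$

Now (4) and (11) give (iii) with $\gamma_k=\|A\|\theta_k+(\|A\|+q)\theta_{k+1}$. □

## 3 The Optimal Control Problem

### 3.1 Weak Formulation

We use the formulation of [7]; see [5] for the function spaces. Let

$$V=\{v\in H_0^1(\Omega)^N:\operatorname{div}v=0\},\qquad G=\Big\{g\in H_0^1(\Gamma_c)^N:\int_{\Gamma_c}g\cdot n=0\Big\}.$$

If $\Gamma_c$ has no boundary, $H_0^1(\Gamma_c)$ means $H^1(\Gamma_c)$. Controls are extended by zero to $\Gamma$, and $P$ is the orthogonal projection onto $G$. The data are $\nu>0$, $f\in V'$ and $\mathbf b\in H^{1/2}(\Gamma)^N$ with zero flux.

Let $S$ be a bounded linear operator that extends zero-flux data in $H^{1/2}(\Gamma)^N$ to divergence free fields in $H^1(\Omega)^N$. The solution operator of the Stokes problem is one example. With

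$$a(y,v)=\int_\Omega\nabla y:\nabla v,\qquad b(y;z,v)=\int_\Omega((y\cdot\nabla)z)\cdot v,\qquad u^b=u+S(\mathbf b+Pg),$$

the problem is

$$\min J(u,g)\quad\text{s.t.}\quad \langle C(u,g),v\rangle:=\nu a(u^b,v)+b(u^b;u^b,v)-\langle f,v\rangle=0\quad\forall v\in V. \tag{12}$$

Here $\mathcal U=V$, $\mathcal C=V'$, and $\mathcal G$ may be any closed subspace of $H_0^1(\Gamma_c)^N$. This covers both the whole space and $G$. If $J$ depends on $g$ only through $Pg$, the natural choice is $\mathcal G=G$, since coercivity fails along the kernel of $P$.

### 3.2 Smoothness and Invertibility

Let $\kappa$ be a constant with $\|v\|_{L^4}\le\kappa\|\nabla v\|_{L^2}$ for all $v\in H_0^1(\Omega)^N$. The smallness condition of [7, (58)] is

$$\nu-\kappa^2\|\nabla u_*^b\|_{L^2}>0. \tag{13}$$

**Lemma 3.1.** *The map $C$ is a continuous polynomial of degree at most two. If (13) holds at $x_*$, then $C_u(x_*):V\to V'$ is continuously invertible.*

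*Proof.* Hölder's inequality gives $|b(y;z,v)|\le\|y\|_{L^4}\|\nabla z\|_{L^2}\|v\|_{L^4}$. Since $H^1\subset L^4$ and $(u,g)\mapsto u^b$ is continuous and affine, the first claim follows.

For divergence free $y\in H^1(\Omega)^N$ we have $b(y;v,v)=\frac12\int y\cdot\nabla|v|^2=0$. This holds first for smooth compactly supported $v$, and then for $v\in H_0^1(\Omega)^N$ by density. Hence, for $v\in V$,

$$\langle C_u(x_*)v,v\rangle=\nu a(v,v)+b(v;u_*^b,v)\ge\big(\nu-\kappa^2\|\nabla u_*^b\|_{L^2}\big)\|\nabla v\|_{L^2}^2 .$$

The Poincaré inequality and the Lax–Milgram theorem give the second claim. □

## 4 Application to the Control Problem

**Theorem 4.1.** *Let $x_*$ be a local minimizer of (12) that satisfies the second order sufficient conditions and (13). Let $J$ be twice Lipschitz continuously differentiable near $x_*$, and let $q\in(0,1)$.*

*There are $\epsilon,\delta>0$ such that Algorithm 2.1 is well defined whenever $\|x_0-x_*\|<\epsilon$ and $H_0$ is self-adjoint and positive with $\|H_0-H_*\|<\delta$. The iterates converge to $x_*$ q-linearly with factor $q$ in the equivalent norm (3), and 2-step q-linearly with factor $q$ in the product norm. If $H_0-H_*$ is also compact, the convergence is 2-step q-superlinear in the product norm, and hence in every equivalent norm.*

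*Proof.* Lemma 3.1 and the hypotheses give (A1)–(A3). Apply Theorem 2.1. □

This completes the convergence proof. If $\|A\|<1$, then Theorem 2.1(ii) with $q<1-\|A\|$ also gives one-step q-linear convergence in the product norm. The rest of this section shows that such convergence fails in general.

**Proposition 4.2.** *There is an instance of (12) that satisfies the hypotheses of Theorem 4.1 and has the following property. For $H_0=H_*$ and suitable $x_0$ arbitrarily close to $x_*$, no iterate equals $x_*$, and*

$$\|x_{k+2}-x_*\|\ge3\|x_{k+1}-x_*\|\quad\text{for every even }k.$$

*Proof.* **The problem.** Let $\Omega$ be the unit disk, with coordinates $\xi_1,\xi_2$. Take $\Gamma_c=\Gamma$, $\mathcal G=G$, $\nu=1$, $f=0$, $\mathbf b=0$, and let $S$ be the Stokes extension. Then $a(Sg,v)=0$ for $v\in V$, so

$$C(x)=Du+B(x),\qquad \langle Du,v\rangle=a(u,v),\qquad \langle B(x),v\rangle=b(u+Sg;u+Sg,v).$$

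The field $y=(\xi_2^2,1)$ solves the Stokes equations, and $(y\cdot\nabla)y=(2\xi_2,0)$ has nonzero curl. Let $\phi\in G$ be the trace of $y$, normalized to length one. Then there is $\ell\in V$ such that the quadratic form $\beta(x)=\langle B(x),\ell\rangle$ satisfies $\beta(0,\phi)=1$. For a large constant $\Lambda$, and with $t=\langle g,\phi\rangle$, put

$$J(x)=\tfrac12\|g\|^2+\Lambda t\,\langle C(x),\ell\rangle-\tfrac13\Lambda t^3 .$$

The point $x_*=0$ is a local minimizer. It satisfies (13) and (A3), with $\lambda_*=0$, $W_*s=(0,s)$ and $H_*=I$. From $C'(x)W(x)=0$ we get

$$\rho(x)=g+\Lambda\big(\langle C(x),\ell\rangle-t^2\big)\phi .$$

**The recursion.** Start from $H_0=I$ and $x_0=(0,t_0\phi)$, where $0<t_0\le\Lambda^{-2}$. Then $t_1=0$, and inductively $g_k=t_k\phi$ and $H_k\phi=h_k\phi$ for scalars $t_k,h_k$. Since $C$ is quadratic and each step solves the linearized constraint,

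$$C(x_{k+1})=B(x_{k+1}-x_k). \tag{14}$$

Put $\sigma_k=t_{k+1}-t_k$ and $\beta_k=\beta(W(x_k)\phi)$. If $\sigma_k\ne0$, the secant equation $H_{k+1}s_k=v_k$ and the following step give

$$h_{k+1}=1+\Lambda(\sigma_k\beta_k-t_k-t_{k+1}),$$

$$h_{k+1}t_{k+2}=\Lambda\big[t_{k+1}\sigma_k\beta_k-t_kt_{k+1}-\beta(x_{k+1}-x_k)\big].$$

Let $m_k=\|x_k\|+\|x_{k+1}\|$ and $n_k=\|u_k\|+\|u_{k+1}\|$. The following estimates hold in a fixed neighborhood of $0$, with constants independent of $\Lambda$. We have $\beta_k=1+O(m_k)$ and $\beta(x_{k+1}-x_k)=\sigma_k^2+O(n_km_k)$, so

$$h_{k+1}=1+O(\Lambda m_k),\qquad h_{k+1}t_{k+2}=-\Lambda\big[t_k^2+O(m_k^3+n_km_k)\big]. \tag{15}$$

By (14), $Du_{k+1}=B(x_k)-B'(x_k)x_{k+1}$. Absorbing the term that contains $u_{k+1}$ on the right gives

$$\|u_{k+1}\|=O\big(\|x_k\|(\|x_k\|+|t_{k+1}|)\big). \tag{16}$$

**The induction.** We claim that, for $\Lambda$ large enough and every even $k$,

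$$0<|t_k|\le\Lambda^{-2},\qquad \|u_k\|\le|t_k|/\Lambda,\qquad |t_{k+1}|\le\Lambda t_k^2/4. \tag{17}$$

This holds for $k=0$. Assume it for $k$, and put $\tau=|t_k|$. Then $\sigma_k\neq0$, and (16) gives $\|u_{k+1}\|=O(\tau^2)$. By (15), $h_{k+1}=1+O(1/\Lambda)$ and

$$\tau':=|t_{k+2}|=\Lambda\tau^2\big(1+O(1/\Lambda)\big)\in(0,\tau].$$

It follows that $\|u_{k+1}\|=O(\tau'/\Lambda)$ and

$$\|x_{k+1}\|\le\big(\tfrac14+O(1/\Lambda)\big)\tau'\le\tau'/3. \tag{18}$$

In particular $\sigma_{k+1}\ne0$. Applying (16) and (15) with index $k+1$ gives $h_{k+2}=1+O(1/\Lambda)$ and

$$\|u_{k+2}\|=O(\tau'^2)\le\tau'/\Lambda,\qquad |t_{k+3}|\le\Lambda\tau'^2\big(\tfrac19+O(1/\Lambda)\big)\le\Lambda\tau'^2/4 .$$

This is (17) for $k+2$. The same bounds show that every step is well defined.

By (18), $\|x_{k+2}\|\ge\tau'\ge3\|x_{k+1}\|$. No iterate is zero, since $0$ is a fixed point of the method and $t_k\neq0$ for all even $k$. □

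## 5 Conclusions

Under the hypotheses of [7, Thm. 4.1], the local convergence of the reduced SQP–BFGS method follows from the two recursions (4) and (5). The identity $A^2=0$ in the first gives q-linear convergence in an equivalent norm and 2-step q-linear convergence in the product norm. For a compact initial Hessian error, Pythagoras' theorem applied to the second gives the 2-step q-superlinear rate. The flow equations enter only through Lemma 3.1. One-step q-linear convergence in the product norm does not follow from these hypotheses.

## References

[1] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

[2] R. H. Byrd. An example of irregular convergence in some constrained optimization methods that use the projected Hessian. *Math. Programming*, 32:232–237, 1985.

[3] T. F. Coleman and A. R. Conn. On the local convergence of a quasi-Newton method for the nonlinear programming problem. *SIAM J. Numer. Anal.*, 21:755–769, 1984.

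[4] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[5] V. Girault and P. A. Raviart. *Finite Element Methods for Navier–Stokes Equations*. Springer, 1986.

[6] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.*, 24:684–705, 1987.

[7] M. Heinkenschloss. Formulation and analysis of a sequential quadratic programming method for the optimal Dirichlet boundary control of Navier–Stokes flow. In W. W. Hager and P. M. Pardalos, editors, *Optimal Control: Theory, Algorithms, and Applications*, pages 178–203. Kluwer, 1998.

[8] Q. Jin and A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. arXiv:2003.13607, 2020.

[9] C. T. Kelley. *Iterative Methods for Optimization*. SIAM, Philadelphia, 1999.

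[10] C. T. Kelley and E. W. Sachs. A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optimization*, 1:146–150, 1991.

[11] F.-S. Kupfer. An infinite-dimensional convergence theory for reduced SQP methods in Hilbert space. *SIAM J. Optimization*, 6:126–163, 1996.

[12] J. Nocedal and M. L. Overton. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.*, 22:821–850, 1985.

[13] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

[14] A. Rodomanov and Yu. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.*, 188:744–769, 2021.

[15] Y. Yuan. An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations. *Math. Programming*, 32:224–231, 1985.
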